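\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\growth}{growth}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title[LU Growth of Discrete Random Matrices]{A Short Proof of the LU Growth Bound for Discrete Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orellana Mateo, Urschel, and West proved that an $n\times n$ matrix with iid entries from a non-constant, finitely supported distribution has, with constant probability, an LU factorization with growth factor at most $n^{5/2+\delta}$. We give a short, self-contained proof. A single row permutation replaces their analysis of small and moderate dimensions, and a direct counting argument replaces the smallest singular value theorem of Jain, Sah, and Sawhney.
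\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination without pivoting writes an $n\times n$ matrix as $A=LU$, with $L$ lower unitriangular and $U$ upper triangular. Let $A_k$ be the leading $k\times k$ block of $A$. The algorithm runs to completion exactly when $A_1,\ldots,A_{n-1}$ are non-singular, and its sensitivity to round-off is then measured by the growth factor
\[
\growth(A)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|A\|_{\max}}\right\},
\]
where $\|\cdot\|_{\max}$ is the largest magnitude of an entry. If the algorithm breaks down, we set $\growth(A)=\infty$. We call $A$ \emph{strongly non-singular} when every $A_k$ is invertible.

For a matrix with discrete random entries, breakdown in the first few steps has positive probability, so the most one can ask for is a small growth factor with constant probability. Orellana Mateo, Urschel, and West \cite{OUW} proved such a bound. In this paper, we give a simpler proof of their theorem. We begin with the two lines of work behind it.

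\subsection{Growth factors of random matrices}
Elimination without pivoting was analyzed for Gaussian matrices by Yeung and Chan \cite{YC}, and for Gaussian perturbations of a fixed matrix by Sankar, Spielman, and Teng \cite{SST}. Urschel \cite{U} recently showed that the growth factor of a Gaussian matrix, divided by $n^{3/2}$, has a limiting distribution. The usual route to an upper bound, which we also take, is to express $L$ and $U$ through the inverses $A_k^{-1}$ and to sum a failure probability over $k$. For discrete entries this alone is not enough, as the terms with $k$ small may already add up to more than one.

\subsection{Invertibility of discrete random matrices}
Koml\'os \cite{K} proved that a large random binary matrix is usually invertible, and Kahn, Koml\'os, and Szemer\'edi \cite{KKS} made the failure probability exponentially small. Rudelson and Vershynin \cite{RV08,RV09} bounded the smallest singular value by showing that the normal vector of a random hyperplane has a large \emph{least common denominator}. Sharp exponential rates were obtained by Tikhomirov \cite{T} and by Jain, Sah, and Sawhney \cite{JSS}. Closer in spirit to our work, Jain \cite{J} gave a simplified proof of a weaker singular value bound for sign matrices, based on a counting theorem from inverse Littlewood--Offord theory.

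The proof in \cite{OUW} has three ranges of dimension. Small blocks are treated one diagonal entry at a time. Moderate blocks are treated by a version of Koml\'os's argument and Rogozin's inequality, which show that the first $m$ blocks are all invertible with probability $e^{-O(m^{2/3})}$. Large blocks are treated by quoting \cite[Theorem 1.4]{JSS}, whose exponentially small error term is then weighed against this probability.

\subsection{Our Contributions}
Following \cite{OUW}, write $|\xi|_\infty=\max_a\P[\xi=a]$, and let $M_n(\xi)$ be the $n\times n$ matrix whose entries are independent copies of $\xi$. We prove the following.

\begin{theorem}\label{thm:main}
Let $\xi$ be a real random variable with finite support and $|\xi|_\infty<1$. Then
\[
\rho_\xi:=\lim_{n\to\infty}\P\left[M_n(\xi)\text{ is strongly non-singular}\right]>0
\]
and
\[
\lim_{n\to\infty}\P\left[\growth(M_n(\xi))\le n^{5/2}\log^6 n\right]=\rho_\xi .
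\]
In particular, with $C_\xi=1-\rho_\xi<1$, for every $\delta>0$,
\begin{equation}\label{eq:main}
\P\left[\growth(M_n(\xi))>n^{\frac52+\delta}\right]\le C_\xi+o_n(1).
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is \cite[Theorem 1.1]{OUW}, and the positivity of $\rho_\xi$ is \cite[Corollary 1.2]{OUW}. The slightly sharper formulation is a by-product. Our contribution is the proof, which is simpler in two ways.

First, small and moderate blocks need no estimates at all. If only finitely many blocks are singular, then reordering finitely many rows makes every block invertible, and reordering rows does not change the distribution (Lemma \ref{lm:permute}). This removes Lemmas 2.1--2.3 and 2.5 of \cite{OUW}, together with Rogozin's inequality.

Second, the failure probabilities of the large blocks now only have to be summable, and we prove this directly, without \cite{JSS} or any other invertibility theorem. Here the strategy is that of Rudelson and Vershynin: the reduction to distances, the least common denominator, and the lattice net for its level sets all come from \cite{RV08,RV09}. Because we can afford to lose logarithms, one count handles all unit vectors, and their division of the sphere into compressible and incompressible vectors is not needed. The most advanced tools we quote are Hoeffding's inequality and the Borel--Cantelli lemma.

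\subsection{Remainder of paper}
Section \ref{sec:proof} contains the entire proof. Subsection \ref{sub:small} gives the permutation argument, Subsection \ref{sub:large} bounds the inverse of a large block, and Subsections \ref{sub:growth} and \ref{sub:final} deduce Theorem \ref{thm:main}.

\section{Growth of Discrete Random Matrices without Pivoting}\label{sec:proof}

Here we prove Theorem \ref{thm:main}. Let $A$ be an infinite array of independent copies of $\xi$. Its leading block $A_n$ has the law of $M_n(\xi)$, and $\rho_\xi$ is the probability that $A$ is strongly non-singular. Scaling a matrix affects neither its invertibility nor its growth factor. We may therefore assume that $\xi$ takes two values $a$ and $a+1$, each with probability at least some $p>0$. Let $K$ be the largest magnitude of a value of $\xi$. All constants, and the meaning of ``$n$ large,'' depend only on $\xi$.

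\subsection{Handling $n$ small}\label{sub:small}
Any fixed number of blocks may be ignored, at the cost of a constant factor.

\begin{lemma}\label{lm:permute}
For every $m\ge1$,
\[
\rho_\xi\ge\frac1{m!}\,\P\left[\det A_n\ne0\text{ for all }n\ge m\right].
\]
\end{lemma}

\begin{proof}
Suppose $\det A_n\neq 0$ for all $n\ge m$. As is familiar from partial pivoting, some ordering of the rows of $A_m$ is strongly non-singular: choose an entry of the last column with non-zero cofactor, move its row to the bottom, and induct. Reorder the first $m$ rows of $A$ in this way. For $n\ge m$, this changes at most the sign of $\det A_n$, so the new array is strongly non-singular. Thus at least one of the $m!$ reorderings of the first $m$ rows of $A$ is strongly non-singular. Each has the same law as $A$, and a union bound completes the proof.
\end{proof}

\subsection{Handling $n$ large}\label{sub:large}
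Our goal is to show that a row of $A_n$ is rarely very close to the span of the others. Throughout this subsection, $n$ is large and $\ell=\log n$. Let $\bm x\in\R^n$ have independent entries distributed as $\xi$. For $\bm y\in\R^n$ and a unit vector $\bm v\in\R^n$, define
\[
f(\bm y)=\E\, e^{-\pi(\bm x^T\bm y)^2}
\qquad\text{and}\qquad
D(\bm v)=\inf\left\{t\ge\ell^2:\dist(t\bm v,\Z^n)\le\ell\right\},
\]
where distances are Euclidean. The infimum is attained whenever it is finite. The function $f$ is a smoothed small ball probability, and $D$ is a variant of the least common denominator. We relate the two by the classical Fourier method of Esseen and Hal\'asz, as in \cite{RV09}.

\begin{lemma}\label{lm:smallball}
There is a constant $\gamma<1$ such that, for $n$ large and every unit vector $\bm v\in\R^n$,
\[
f(r\bm v)\le\min\left\{\gamma,\frac{3\ell^2}{r}\right\}
\qquad\text{whenever}\quad 1\le r\le\min\left\{\frac{D(\bm v)}{\ell^2},\,n^4\right\}.
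\]
\end{lemma}

\begin{proof}
Since $\cos\pi s\le1-2s^2$ for $|s|\le1/2$, the two atoms $a$ and $a+1$ give
\[
|\E\, e^{2\pi it\xi}|\le1-2p+2p|\cos\pi t|\le e^{-4p\dist(t,\Z)^2}.
\]
The probability density $e^{-\pi t^2}$ is its own Fourier transform, and so, by independence,
\begin{equation}\label{eq:fourier}
f(r\bm v)=\int_\R e^{-\pi t^2}\,\E\, e^{2\pi itr\bm x^T\bm v}\,dt
\le\int_\R e^{-\pi t^2}e^{-4p\dist(tr\bm v,\Z^n)^2}\,dt .
\end{equation}
By definition, $f(r\bm v)$ is non-increasing in $r\geq 0$. Also, $\dist(t\bm v,\Z^n)=|t|$ for $|t|\le1/2$. Hence
\[
f(r\bm v)\le f(\bm v)\le1-\int_{-1/2}^{1/2}e^{-\pi t^2}\big(1-e^{-4pt^2}\big)\,dt=:\gamma<1 .
\]
For the second bound, split the last integral in \eqref{eq:fourier} at $|t|=\ell^2/r$ and $|t|=\ell^2$. Between these points $\ell^2<|t|r<D(\bm v)$, so $\dist(tr\bm v,\Z^n)>\ell$. Therefore
\[
f(r\bm v)\le\frac{2\ell^2}{r}+e^{-4p\ell^2}+e^{-\pi\ell^4}\le\frac{3\ell^2}{r},
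\]
as both exponentials are $o(n^{-4})$.
\end{proof}

Next, we show that a vector orthogonal to $n-1$ random rows has $D(\bm v)$ large. Two familiar devices appear in the proof: we count lattice points with Gaussian weights, as in \cite{MO}, and we allow for the mean of $\xi$ by keeping track of coordinate sums, as in \cite{T}.

\begin{lemma}\label{lm:kernel}
Let $B$ be an $(n-1)\times n$ matrix of independent copies of $\xi$. There is a constant $c>0$ such that, for $n$ large, with probability at least $1-e^{-cn}$, every unit vector $\bm v\in\ker B$ has $D(\bm v)\ge n^4$.
\end{lemma}

\begin{proof}
Write $B=W+(\E\xi)\bm 1\bm 1^T$, where $\bm 1$ denotes an all-ones vector, and let $\mathcal E$ be the event $\|W\|_2\le8K\sqrt n$. The textbook net argument \cite[Section 4.4]{V} gives $\P[\mathcal E^c]\le e^{-n}$. Indeed, $\|W\|_2\le2\max\bm u^TW\bm w$, where $\bm u$ and $\bm w$ range over $\frac14$-nets of the unit spheres, each of size at most $9^n$, and $\P[\bm u^TW\bm w>4K\sqrt n]\le e^{-8n}$ by Hoeffding's inequality.

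Cover $[\ell^2,n^4)$ by $O(\ell)$ intervals $[R,2R)$ with $\ell^2\le R\le n^4$. Fix one of them, and let
\[
Y=\left\{D(\bm v)\bm v:\|\bm v\|_2=1,\ R\le D(\bm v)<2R\right\}.
\]
It suffices to show that $\P[\mathcal E\text{ and }Y\cap\ker B\ne\emptyset]\le(\gamma+o(1))^n$, uniformly in $R$.

Each $\bm y\in Y$ is within distance $\ell$ of a point $\bm z\in\Z^n$, and $\|\bm z\|_2\le3R$. Choose such a point, and give $\bm y$ the label $(\bm z,\lfloor\bm 1^T\bm y\rfloor)$. The second component takes at most $n^5$ values. Since $\sum_{j\in\Z}e^{-\lambda j^2}\le1+\sqrt{\pi/\lambda}$ for $\lambda>0$, the number of values of the first is at most
\begin{equation}\label{eq:count}
\sum_{\bm z\in\Z^n}\exp\left\{\sqrt n\left(1-\frac{\|\bm z\|_2^2}{9R^2}\right)\right\}
\le e^{\sqrt n}\big(1+6Rn^{-1/4}\big)^n .
\end{equation}

For each label that occurs, fix a non-random representative $\bm y\in Y$. If $\mathcal E$ holds and some $\bm y'\in Y\cap\ker B$ has the same label as $\bm y$, then $\|\bm y-\bm y'\|_2\le2\ell$ and $|\bm 1^T(\bm y-\bm y')|\le1$, so
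\[
\|B\bm y\|_2=\|B(\bm y-\bm y')\|_2\le16K\ell\sqrt n+K\sqrt n\le17K\ell\sqrt n .
\]
By Markov's inequality, the independence of the rows of $B$, and Lemma \ref{lm:smallball} with $r=\|\bm y\|_2/\ell^2$,
\begin{align*}
\P\left[\|B\bm y\|_2\le17K\ell\sqrt n\right]
&\le e^{\pi(17K)^2n/\ell^2}\,\E\, e^{-\pi\|B\bm y\|_2^2/\ell^4}\\
&=e^{o(n)}f(\bm y/\ell^2)^{n-1}
\le e^{o(n)}\min\left\{\gamma,\frac{3\ell^4}{R}\right\}^{n-1}.
\end{align*}
Now sum over the labels using \eqref{eq:count}, absorbing polynomial factors into $e^{o(n)}$:
\begin{align*}
\P\left[\mathcal E\text{ and }Y\cap\ker B\ne\emptyset\right]
&\le e^{o(n)}\left[\big(1+6Rn^{-1/4}\big)\min\left\{\gamma,\frac{3\ell^4}{R}\right\}\right]^{n-1}\\
&\le e^{o(n)}\big(\gamma+18\ell^4n^{-1/4}\big)^{n-1}=(\gamma+o(1))^n.\qedhere
\end{align*}
\end{proof}

Together, the last two lemmas give a summable tail bound for the inverse. Let $\|A_n^{-1}\|_{\mathrm{sum}}$ be the sum of the magnitudes of the entries of $A_n^{-1}$, taken to be $\infty$ if $A_n$ is singular.

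\begin{lemma}\label{lm:inverse}
\[
\P\left[\|A_n^{-1}\|_{\mathrm{sum}}>n^{5/2}\log^5n\right]=O\left(\frac1{n\log^2n}\right).
\]
\end{lemma}

\begin{proof}
Let $d_i$ be the distance from the $i^{th}$ row $\bm x^T$ of $A_n$ to the span of the other rows. Condition on those rows, and choose a unit vector $\bm v$ orthogonal to them, so that $d_i\ge|\bm x^T\bm v|$. By Markov's inequality, $d_i\le1/r$ has conditional probability at most $e^\pi f(r\bm v)$. Lemmas \ref{lm:smallball} and \ref{lm:kernel} therefore give
\[
\P[d_i\le1/r]\le\frac{3e^\pi\ell^2}{r}+e^{-cn}=O\left(\frac{\ell^2}{r}\right)
\qquad\text{for}\quad1\le r\le n^3 .
\]
Let $T=n^2\ell^5\le n^3$. Integrating over $1\le r\le T$, we obtain $\E\min\{1/d_i,T\}=O(\ell^3)$, and so
\[
\P\left[\sum_{i=1}^n\frac1{d_i}>T\right]
\le\P\left[\sum_{i=1}^n\min\left\{\frac1{d_i},T\right\}\ge T\right]
=O\left(\frac{n\ell^3}{T}\right)=O\left(\frac1{n\ell^2}\right).
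\]
If $\sum_i1/d_i\le T$, then $A_n$ is invertible. The $i^{th}$ column of $A_n^{-1}$ has inner product one with the $i^{th}$ row of $A_n$ and is orthogonal to the others, so its length is $1/d_i$. By Cauchy--Schwarz, $\|A_n^{-1}\|_{\mathrm{sum}}\le\sqrt n\,T$.
\end{proof}

\subsection{From inverses to growth factor}\label{sub:growth}
The following is the entrywise analogue of \cite[Lemma 2.7]{OUW}, and rests on the same standard formulas for $L$ and $U$.

\begin{lemma}\label{lm:growth}
For $n\ge2$,
\[
\growth(A_n)\le1+K\max_{k<n}\|A_k^{-1}\|_{\mathrm{sum}}.
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite, so that $A_n=LU$. Write $[k]=\{1,\ldots,k\}$. For $i,j>k$, we have $A_k=L_kU_k$, $A_{i,[k]}=L_{i,[k]}U_k$, and $A_{[k],j}=L_kU_{[k],j}$. Since $L_k^{-1}\bm e_k=\bm e_k$, it follows that
\begin{equation}\label{eq:LU}
L_{ik}=A_{i,[k]}A_k^{-1}\bm e_k
\qquad\text{and}\qquad
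U_{k+1,j}=A_{k+1,j}-A_{k+1,[k]}A_k^{-1}A_{[k],j}.
\end{equation}
Hence $|L_{ik}|$ and $|U_{k+1,j}|/\|A_n\|_{\max}$ are both at most $1+K\|A_k^{-1}\|_{\mathrm{sum}}$. The remaining non-zero entries lie on the unit diagonal of $L$ or in the first row of $U$, which is the first row of $A_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:final}
It remains to combine Lemmas \ref{lm:permute}, \ref{lm:inverse}, and \ref{lm:growth}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lm:inverse} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:eventually}
\|A_k^{-1}\|_{\mathrm{sum}}\le k^{5/2}\log^5k\qquad\text{for all but finitely many }k.
\end{equation}
In particular, for some $m$, the event that $\det A_k\ne0$ for all $k\ge m$ has positive probability. Lemma \ref{lm:permute} gives $\rho_\xi>0$.

If $A$ is strongly non-singular, the finitely many exceptional norms in \eqref{eq:eventually} are finite, so Lemma \ref{lm:growth} gives $\growth(A_n)\le n^{5/2}\log^6n$ for all but finitely many $n$. Otherwise, $\growth(A_n)=\infty$ for all but finitely many $n$. Thus the indicator of $\growth(A_n)\le n^{5/2}\log^6n$ converges almost surely to the indicator that $A$ is strongly non-singular, and its expectation tends to $\rho_\xi$. Finally, \eqref{eq:main} follows because $\log^6n=o(n^\delta)$.
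\end{proof}

\begin{remark}
The two simplifications are independent. The input quoted in \cite{OUW} from \cite[Theorem 1.4]{JSS} gives $\P[\sigma_{\min}(A_k)\le t/\sqrt k]\le Ct+e^{-ck}$ for $k$ large and all $t\geq0$. A reader willing to assume it may skip Subsection \ref{sub:large}. With $t=k^{-1-\delta/2}$ the bound is summable, so almost surely $\|A_k^{-1}\|_2\le k^{3/2+\delta/2}$ for all but finitely many $k$. Lemma \ref{lm:permute}, and Cauchy--Schwarz applied to \eqref{eq:LU}, then give \eqref{eq:main} exactly as above.
\end{remark}

\end{document}
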